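\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Biasing Scrip Systems: When Sybils Beat Monetary Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sybils make some users of a scrip system more likely than others to be chosen for work. We ask which pattern of such inequality is best when the users are otherwise identical. We consider steady states in the large-population limit, and require a design to perform well in every equilibrium with trade. With equal treatment, the best money supply leaves a fraction $\Theta(\sqrt{\eps})$ of requests unserved as the discount rate $\eps$ tends to $0$. Fixed selection weights lying within any ratio $R>1$ reduce this to $\Theta(\eps\ln(1/\eps))$, without using anyone's balance. We determine the optimal leading constant. For a fixed distribution of sybils with a unique most common number of identities, and patient agents, we prove a plurality law. If the agents with the fewest identities form the largest class, the optimal loss is multiplied by that class's share of the population. Otherwise a constant fraction of requests is lost at every money supply. Finally, if the number of sybils is unrestricted, the loss can be made arbitrarily small at any fixed discount rate at which an agent with no money strictly prefers to work.
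\end{abstract}

\section{Introduction}

In a scrip system, users earn an artificial currency by serving each other and spend it to be served. A request is lost whenever the requester has run out of scrip. Printing more makes this less likely, but past a critical supply the currency crashes and nobody works~\cite{FHK06,KFH07}. The usual advice is therefore to keep the supply just below the crash point and accept the loss that remains.

Kash, Friedman, and Halpern~\cite{KFH09} added a parameter to this picture: the weight with which an agent is selected from among the volunteers. An agent who creates sybils multiplies his weight. They found that sybils can raise social welfare. They also showed (their Theorem~2) that if agents differ only in having one of two weights, then the welfare of an equilibrium can be matched by an equilibrium without sybils at another money supply. This suggests that a designer who controls the money supply gains nothing from treating identical agents unequally.

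However, a money supply typically supports several equilibria. The advice about printing money concerns the \emph{greatest} one, which has the highest savings thresholds and is the one that best-reply dynamics reach from above~\cite{KFH12,KFH15}. The matching equilibrium need not be the greatest, and the greatest equilibrium at the same money supply can be far worse. So we ask: which distribution of weights is best for a designer who cannot choose the equilibrium, and how much does it gain?

We answer this question for steady states of the large-population limit, with weights taken as given. Let $\eps$ be the discount rate, $\gamma$ the value of service, and $\alpha$ its cost. With equal weights and small $\eps$, every money supply either crashes the system or has a greatest equilibrium that loses a fraction $\Omega(\sqrt\eps)$ of requests. Our main result is that if weights may be chosen in $[1,R]$, for any fixed $R>1$, then the optimal loss is
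\[
(1+o(1))\,\frac{\alpha}{\gamma-\alpha}\cdot\frac{\eps\ln(1/\eps)}{2\ln R}.
\]
The upper bound holds in every equilibrium with trade, and the lower bound holds already for the greatest equilibrium. To first order, no agent loses more than he would in the best system with equal weights.

The reason is that an agent's demand for money has a sharp peak where he can earn about as fast as he spends. An agent who earns more slowly cannot accumulate money, and one who earns faster has little need to. Efficiency requires agents to be past this peak. Agents with equal weights reach it together, and the system crashes there. Agents with unequal weights cross it a few at a time, and those who arrive later absorb the money released by the others.

The same mechanism determines when sybils help patient agents. Group the agents by their number of identities, and suppose one class is strictly largest. The system crashes when that class reaches its peak. If it is the class with the fewest identities, everyone else has already crossed, and sybils beat every monetary policy. Otherwise the classes below it are short of work at every money supply. With at most $S$ identities per agent, the best distribution divides the loss by asymptotically exactly $S$, provided $S=o(\eps^{-1/2}/\ln^2(1/\eps))$. With no bound on $S$, the loss can be made arbitrarily small for each fixed $\eps<(\gamma-\alpha)/\alpha$.

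Earlier improvements to volunteer selection use balances. Johnson, Simchi-Levi, and Sun~\cite{JSS14} showed that choosing the poorest provider is optimal in their model, and the stability of that rule has since been studied under limited availability~\cite{AKTZ} and compatibility constraints~\cite{SYY26}. Our weights are assigned once and use no information about balances or histories. Biased selection is mentioned in~\cite{KFH09} as a substitute for sybils, but is not optimized there. For homogeneous random-matching economies, Berentsen~\cite{Ber02} characterized the distribution of money, and Xu, van der Schaar, and Zame~\cite{XSZ} showed that some equilibria approach efficiency as agents become patient. Square-root losses also appear elsewhere in allocation without money~\cite{BGS19}; for us that rate is only the benchmark. The idea that discrimination or heterogeneity can remove bad equilibria is known in contract theory~\cite{Seg03,Win04} and macroeconomics~\cite{HVW00}. We are not aware of an earlier use of it for scrip.

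\section{Model}\label{sec:model}

We use the model of~\cite{KFH09} in the limit of many agents, with agents who differ only in their weight $\chi$. Each agent makes requests at Poisson rate $1$. If he has a dollar, he pays it and gains utility $\gamma$; otherwise the request is lost. A volunteer, chosen with probability proportional to weight, pays a cost $\alpha\in(0,\gamma)$ and receives the dollar. Thus an agent who volunteers obtains jobs at rate $r=\lambda\chi$, where $\lambda$ is common to all agents. (The common probability $\beta$ of being able to serve cancels in the limit.) The average amount of money is $m>0$, and utility is discounted by a factor $\delta$ per unit time. We write
\[
\eps=\ln(1/\delta),\qquad \sigma=\sqrt\eps,\qquad \Lambda=\ln(1/\sigma),\qquad \theta=(\gamma-\alpha)/\alpha .
\]
We assume $\eps<\theta$, which says that an agent with no money strictly prefers to work. Asymptotic statements refer to $\eps\to0$ with $\theta$ fixed, and $\sim$ means that the ratio tends to $1$.

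An agent with \emph{threshold} $k$ volunteers when he has fewer than $k$ dollars. In steady state he holds $i\in\{0,\dots,k\}$ dollars with probability $\pi_i$ proportional to $r^i$. His utility per unit time is $(\gamma-\alpha)(1-\pi_0)$, so we call $\pi_0$ his \emph{loss}. We call $u=\ln r$ his \emph{drift}. Let $v=\ln\lambda$, and let $F$ be the distribution of $\ln\chi$, which we take to have bounded support.

\begin{definition}
A \emph{nontrivial equilibrium} for $(F,m)$ consists of a real number $v$ and a threshold for each agent such that (i) each threshold is optimal, from every initial balance, at the agent's rate $e^v\chi$, and (ii) the average steady-state balance is $m$. Its \emph{loss} is the average loss of the agents.
\end{definition}

Jobs and paid requests balance automatically, because $r(1-\pi_k)=1-\pi_0$. These are the equilibria from which~\cite{KFH15} obtains approximate Nash equilibria of large finite systems. All our results concern the limit model. There is also always a trivial equilibrium, in which nobody works.

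The optimality of thresholds is well known~\cite{FHK06,XSZ}. We need an explicit form of it, which is proved in the appendix. Define polynomials in $r$ by
\begin{equation}\label{eq:P}
P_{-1}=P_0=1,\qquad P_{i+1}-P_i=\eps P_i+r(P_i-P_{i-1}).
\end{equation}
For example, $P_1=1+\eps$ and $P_2=(1+\eps)^2+r\eps$.

\begin{lemma}\label{lem:br}
The optimal thresholds are the integers $k\ge1$ with $P_k\le1+\theta\le P_{k+1}$.
\end{lemma}

Let $k(u)$ be the largest optimal threshold at drift $u$. Let $h(u)$ and $\ell(u)$ be the resulting mean balance and loss, and put $\bar\ell(u)=\sup_{u'\ge u}\ell(u')$. We have $P_k\ge(1+\eps)^k$, and $P_k$ is strictly increasing in $r$ for $k\ge2$. So $k(\cdot)$ is bounded, nonincreasing, and left-continuous. It follows that $h$ is bounded and left-continuous, and increases between finitely many downward jumps. If a second threshold is optimal at $u$, it equals $k(u')$ for $u'$ just above $u$. Thus every optimal threshold gives mean balance at most $h(u)$ and loss at most $\bar\ell(u)$.

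Define the \emph{demand for money} by
\[
D(v)=\int h(v+y)\,dF(y).
\]

\begin{lemma}\label{lem:eq}
Every nontrivial equilibrium has $D(v)\ge m$. Conversely, if $D(v)\ge m$ for some $v$, then there is a least such value $v_m$. Together with the thresholds $k(v_m+\ln\chi)$, it forms a nontrivial equilibrium, and no equilibrium gives any agent a higher threshold.
\end{lemma}

\begin{proof}
The first claim follows from the bound on mean balances. By dominated convergence, $D$ is left-continuous, has only downward jumps, and tends to $0$ as $v\to-\infty$. So $\{v:D(v)\ge m\}$ is closed and bounded below, and its least element has $D(v_m)=m$. The last claim holds because $k(\cdot)$ is nonincreasing.
\end{proof}

We call this the \emph{greatest equilibrium}, and call $\sup_vD(v)$ the \emph{crash point}.

\begin{definition}
Let $m$ range over the money supplies for which a nontrivial equilibrium exists. Then $L^-(F)$ is the infimum over $m$ of the loss of the greatest equilibrium, and $L^+(F)$ is the infimum over $m$ of the supremum of the losses of all nontrivial equilibria.
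\end{definition}

Clearly $L^-\le L^+$. A statement about $L^\pm$ is a statement about both. We prove lower bounds for $L^-$ and upper bounds for $L^+$.

Two more lemmas, also proved in the appendix, describe a single patient agent. Write $j(u)=\ln(u/\sigma)$.

\begin{lemma}\label{lem:est}
Fix $W\ge1$. For small $\eps$ the following hold, with positive constants $c,C$ that depend only on $\theta$ and $W$.
\begin{enumerate}
\item[(a)] $h(u)\le C/\sigma$ for all $u$; $h(u)\le1/(e^{|u|}-1)$ for $u<0$; and $h(u)\le1+(2j(u)+C)/u$ for $u\ge\sigma$. In particular, $h(u)\le C\Lambda(1+1/|u|)$ for $|u|\ge\sigma$.
\item[(b)] $|h(u)-2j(u)/u|\le C/u$ for $\sigma\le u\le W$. If $\Lambda\sigma\le u\le W$ and $0\le u'\le u$, then $h(u')\ge h(u)-C/u$.
\item[(c)] $1-e^u\le\ell(u)\le1-e^u+C\sigma$ for $u\le0$; $\ell(u)\le C\min\{\sigma,\eps(1+1/u)\}$ for $u>0$; and $\ell(u)\ge c\eps/\max\{u,\sigma\}$ for $u\le W$.
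\item[(d)] $\ell(u)\sim\eps/(\theta u)$, uniformly for $\Lambda\sigma\le u\le\Lambda^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:peak}
There are constants $M^*,N^*>0$ and $x^*\ge0$, depending only on $\theta$, with the following properties.
\begin{enumerate}
\item[(a)] For small $\eps$, $h$ attains its maximum $H$ at some point $u^*$, and $H\sim M^*/\sigma$.
\item[(b)] If $h(u_\eps)\sim H$, then $u_\eps/\sigma\to x^*$.
\item[(c)] If $u_\eps/\sigma\to x^*$, then $\inf_{u\le u_\eps}\ell(u)\sim\bar\ell(u_\eps)\sim N^*\sigma$.
\end{enumerate}
\end{lemma}

When all weights are $1$, we have $D=h$. The crash point is then $H$, and $L^\pm\sim N^*\sigma$. This is what monetary policy achieves on its own.

\section{Sybils}\label{sec:sybils}

As in~\cite{KFH09}, an agent with $s$ identities has weight $s$. A small example shows why the choice of equilibrium matters.

\begin{example}
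Let $\eps=1$ and $\gamma/\alpha=6$. Since $P_2=4+r$ and $P_3\ge8$, the largest optimal threshold is $2$ for $r\le2$ and $1$ for $r>2$. Without sybils, demand peaks at $r=2$ with value $10/7$, and $L^\pm=1/7$.

Now give half the agents ten identities each. Demand is below $1$ for $\lambda\le1/5$ and for $\lambda>2$. In between it increases to $25/21$. At $m=25/21$ the only nontrivial equilibrium has $\lambda=2$, and its loss is $\frac12(\frac17+\frac1{21})=\frac2{21}<\frac17$.

The construction in Theorem~2 of~\cite{KFH09} matches this by giving everyone $r=20$ and threshold $1$, at money supply $20/21$. That is an equilibrium. But the greatest equilibrium at that supply has $r<1$ and loses more than a third of all requests.
\end{example}

In general, let $f_s$ be the fraction of agents with $s$ identities, for $1\le s\le S$, and let $f^*=\max_sf_s$. For patient agents, demand consists of separated peaks, one for each class, with heights proportional to the sizes of the classes.

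\begin{lemma}\label{lem:classes}
Let $S$ and $f$ vary with $\eps$ so that $S\sigma\Lambda^2\to0$. There is a positive $\eta=O(S\sigma\Lambda^2)$, not depending on $f$, such that:
\begin{enumerate}
\item[(a)] $D$ takes a value at least $f^*H$, and never exceeds $(1+\eta)f^*H$;
\item[(b)] if $D(v)\ge f^*H$, then some $s$ has $f_s\ge(1-\eta)f^*$ and $h(v+\ln s)\ge(1-\eta)H$;
\item[(c)] $L^-\ge(1-o(1))f^*N^*\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The drifts $v+\ln1,\dots,v+\ln S$ are at least $1/S$ apart. Let $v+\ln s$ be one closest to $0$. Among the others, the $i$th on either side of $0$ has absolute value at least $i/(2S)\ge\sigma$. By Lemma~\ref{lem:est}(a),
\[
0\le D(v)-f_sh(v+\ln s)\le Cf^*\Lambda\sum_{i=1}^S\Bigl(1+\frac{2S}i\Bigr)\le C'f^*S\Lambda^2 .
\]
Take $\eta=C'S\Lambda^2/H$. This gives (b) and the upper bound in (a). If $f_t=f^*$, then $D(u^*-\ln t)\ge f^*H$, which completes (a).

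For (c), if $m\le f^*H$ then $v_m+\ln t\le u^*$. If $m>f^*H$ then (b) applies to $v_m$. In both cases Lemma~\ref{lem:peak} gives a class of size at least $(1-\eta)f^*$ whose members have loss at least $(1-o(1))N^*\sigma$.
\end{proof}

\begin{theorem}\label{thm:plurality}
Fix $f_1,\dots,f_S$, and suppose that $f_t>f_s$ for all $s\ne t$. As $\eps\to0$, the crash point is asymptotic to $f_tM^*/\sigma$. If no agent has fewer than $t$ identities, then
\[
L^\pm\sim f_tN^*\sigma .
\]
Otherwise,
\[
L^\pm\to\sum_{s<t}f_s\Bigl(1-\frac st\Bigr)>0 .
\]
\end{theorem}

\begin{proof}
The crash point is given by Lemma~\ref{lem:classes}(a). For small $\eps$, the class in Lemma~\ref{lem:classes}(b) must be $t$. So by Lemma~\ref{lem:peak}(b),
\begin{equation}\label{eq:pin}
D(v)\ge f_tH\quad\Longrightarrow\quad v+\ln t=(x^*+o(1))\sigma .
\end{equation}
Take $m=f_tH$. A nontrivial equilibrium exists, and \eqref{eq:pin} applies to every one. By Lemma~\ref{lem:peak}(c), agents in class $t$ lose at most $(1+o(1))N^*\sigma$. Any other class $s$ has drift $\ln(s/t)+o(1)$. By Lemma~\ref{lem:est}(c), its members lose $O(\eps)$ if $s>t$, and at most $1-s/t+o(1)$ if $s<t$. This proves both upper bounds.

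The first lower bound is Lemma~\ref{lem:classes}(c). For the second, every greatest equilibrium has $v_m+\ln t\le o(1)$: this follows from $v_m+\ln t\le u^*$ if $m\le f_tH$, and from \eqref{eq:pin} otherwise. So each class $s<t$ loses at least $1-s/t-o(1)$.
\end{proof}

For instance, suppose that a fraction $p\in(0,1)$ of patient agents have one sybil each. If $p<1/2$, the optimal loss is asymptotically $1-p$ times the best possible without sybils. If $p>1/2$, it tends to $(1-p)/2$. Thus sybils help most just before they do the most harm. The theorem also suggests that the best distribution is nearly uniform, with a slight excess of agents who have no sybils.

\begin{theorem}\label{thm:S}
If $S=S(\eps)\ge1$ satisfies $S\sigma\Lambda^2\to0$, then the infimum of $L^\pm$ over populations with at most $S$ identities per agent is asymptotic to $N^*\sigma/S$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:classes}(c), since $f^*\ge1/S$. For the upper bound, take $f_2=\dots=f_S=(1-2\eta)f_1$, so that $f_1\sim1/S$, and take $m=f_1H$. The class in Lemma~\ref{lem:classes}(b) must be class $1$. As in the previous proof, in every nontrivial equilibrium its members lose at most $(1+o(1))N^*\sigma$. All other agents lose $O(\eps)=o(\sigma/S)$.
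\end{proof}

If the number of sybils is unrestricted, we need not let $\eps$ tend to $0$. We can separate the classes so widely that only one of them at a time wants to hold more than a dollar on average.

\begin{theorem}\label{thm:fixed}
Fix $\eps<\theta$ and $\zeta>0$. There is a population with finitely many numbers of identities for which $L^+<\zeta$.
\end{theorem}

\begin{proof}
Let $K=\max_uk(u)$ and $q=1-1/(2K)$, and choose $\nu\ge1$ with $q^\nu<\zeta/2$. Choose an integer $Q\ge2$ so large that $1/(Q-1)<q^\nu/4$ and $P_2>1+\theta$ for $r\ge Q$. At such rates the only optimal threshold is $1$.

Use classes $0,\dots,\nu$, where class $i$ has $Q^{2i}$ identities and classes $0,\dots,i$ together have mass $G_i=q^{\nu-i}$. Thus class $i\ge1$ has mass $G_i/(2K)$. Let $m=1-q^\nu/4$. Since $D(v)\to1$ as $v\to\infty$, a nontrivial equilibrium exists.

Suppose that at some $v$ a class $i\ge1$ has rate below $Q$, and take the highest such $i$. Agents above class $i$ hold at most one dollar, and agents in it hold at most $K$. Agents below it have rate less than $1/Q$, so their mean balance is at most $1/(Q-1)$. Hence
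\[
D(v)\le(1-G_i)+\frac{G_i}2+\frac1{Q-1}<1-\frac{q^\nu}4=m .
\]
So in every nontrivial equilibrium, all classes other than class $0$ have rate at least $Q$. The loss is at most $q^\nu+1/(1+Q)<\zeta$.
\end{proof}

Monetary policy alone cannot do this if $k(0)\ge2$. In that case $h(0)\ge1$, while $h<1$ at rates $r\ge Q$. So without sybils every greatest equilibrium has $r<Q$, and its loss is at least $1/(1+Q+\dots+Q^K)$.

\section{Bias}\label{sec:bias}

Sybils produce only integer weights. A designer who biases the selection of volunteers can use weights that are close together. With weights in $\{1,2\}$ she can asymptotically halve the loss, by Theorem~\ref{thm:S}. With weights in $[1,2]$ she can nearly square it.

\begin{theorem}\label{thm:bias}
Fix $R>1$. As $\eps\to0$, the infimum over all distributions of weights in $[1,R]$ satisfies
\[
\inf_FL^\pm(F)\sim\frac{\alpha}{\gamma-\alpha}\cdot\frac{\eps\ln(1/\eps)}{2\ln R}.
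\]
This rate is achieved by designs, depending on $\eps$, that use finitely many weights and a money supply $m\sim\ln^2(1/\eps)/(4\ln R)$. In every nontrivial equilibrium of these designs, every agent has loss at most $(1+o(1))N^*\sigma$.
\end{theorem}

Let $w=\ln R$, so that the claimed rate is $\eps\Lambda/(\theta w)$. We use Lemma~\ref{lem:est} with $W=w+1$. Put $I(t)=\int_0^th(u)\,du$. Parts (a) and (b) of that lemma give
\begin{equation}\label{eq:I}
I(t)=j(t)^2+O(1+j(t))\qquad(\sigma\le t\le W).
\end{equation}

For the upper bound we spread $\ln\chi$ uniformly over $[0,w]$, which makes demand nearly flat while the agents cross the peak. We then add a little mass at the bottom, so that demand comes close to its final level only when the last agents arrive there.

\begin{proof}[Proof of the upper bound]
Let $J=\Lambda^{2/3}$, $b=\sigma e^J$, and $a=\sigma\Lambda^{5/6}$. Let $\mu$ be the sum of Lebesgue measure on $[0,w]$, Lebesgue measure on $[0,b]$, and an atom of mass $a$ at $0$. Its total mass $|\mu|$ tends to $w$. With $F=\mu/|\mu|$,
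\[
E(v):=|\mu|D(v)=\int_v^{v+w}h+\int_v^{v+b}h+a\,h(v).
\]
Since $u^*=O(\sigma)$, \eqref{eq:I} gives $D(u^*)\sim\Lambda^2/w$. For $v\le u^*$, each of the two integrals exceeds its value at $u^*$ by at most $\int_v^{u^*}h$.

If $-b\le v\le u^*$, then $\int_v^{u^*}h=O(J)$ by Lemma~\ref{lem:est}(a), so
\[
E(u^*)-E(v)\ge a\,(H-h(v))-O(J).
\]
If $v<-b$, then both $\int_v^{u^*}h$ and $\int_v^{v+b}h$ are $O(\Lambda)$ by Lemma~\ref{lem:est}(a), while $\int_{u^*}^{u^*+b}h\sim J^2$. So
\[
E(u^*)-E(v)\ge(1-o(1))J^2-O(\Lambda)\to\infty .
\]
Thus every $v\le u^*$ with $D(v)\ge D(u^*)-2$ has $h(v)\ge H-O(J/a)=(1-O(\Lambda^{-1/6}))H$. By Lemma~\ref{lem:peak}(b), there is $v_0=(x^*+o(1))\sigma$ such that
\begin{equation}\label{eq:v0}
D(v)\ge D(u^*)-2\quad\Longrightarrow\quad v\ge v_0 .
\end{equation}

Take $m=D(u^*)-1$. A nontrivial equilibrium exists, and every one has $v\ge v_0$. So each agent loses at most $\bar\ell(v_0)\sim N^*\sigma$, and the average loss is at most $|\mu|^{-1}\int\bar\ell(v_0+y)\,d\mu(y)$.

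By Lemma~\ref{lem:est}(c), $\bar\ell(u)\le C\eps/\max\{u,\sigma\}$ on $[v_0,W]$. On $[\Lambda\sigma,1/\Lambda]$ we have the sharper bound $\bar\ell(u)\le(1+o(1))\eps/(\theta u)$. Indeed, part (d) covers drifts up to $\Lambda^{-1/2}$, and larger drifts have loss $O(\eps\Lambda^{1/2})=o(\eps/u)$. The three components of $\mu$ therefore contribute at most
\[
(1+o(1))\frac{\eps\Lambda}\theta+O(\eps\ln\Lambda),\qquad O(\eps J),\qquad O(\eps\Lambda^{5/6}),
\]
respectively. The loss is at most $(1+o(1))\eps\Lambda/(\theta w)$.

Finally, for fixed $\eps$, both $h$ and $\bar\ell$ have bounded variation on $\mathbb R$. Replace $F$ by a finitely supported distribution on $[0,w]$ whose distribution function is uniformly close enough. This changes $D$ by less than $1$ everywhere, and changes $\int\bar\ell(v_0+y)\,dF(y)$ by less than $\eps$. With the same $m$, a nontrivial equilibrium still exists, and \eqref{eq:v0} still forces $v\ge v_0$.
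\end{proof}

For the lower bound, the designer would like to have few agents with small drift, since they are the ones who lose requests. But in the greatest equilibrium, demand is higher than at any smaller $v$. We show that this forces the agents at each scale of drift to hold a definite amount of money, and that holding this money goes with a definite loss.

\begin{proof}[Proof of the lower bound]
Consider any $F$ supported in $[0,w]$ and any greatest equilibrium. Let $L$ be its loss and $G$ its distribution of drifts. We may assume $L\le2\eps\Lambda/(\theta w)$. All estimates below are uniform over such equilibria. By Lemma~\ref{lem:eq},
\begin{equation}\label{eq:record}
\int h(u-y)\,dG(u)\le\int h(u)\,dG(u)=m\qquad\text{for all }y\ge0 .
\end{equation}

\emph{Step 1: locating the drifts.} Let $u_0$ be the least point of the support of $G$, and let $\tau=\Lambda^{-1/2}$. Suppose that $u_0>\tau$. Then $m=O(\Lambda^{3/2})$ by Lemma~\ref{lem:est}(a). But integrating \eqref{eq:record} over $y\in[u_0-\tau,u_0+w]$ gives $(w+\tau)m\ge I(\tau)\sim\Lambda^2$, a contradiction. So all drifts are at most $U:=w+\tau$. Lemma~\ref{lem:est}(c) now gives
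\begin{equation}\label{eq:harm}
\int\frac{dG(u)}{\max\{u,\sigma\}}\le\frac L{c\eps}=O(\Lambda).
\end{equation}
In particular, only a fraction $O(1/\Lambda)$ of the agents have drift at most $\Lambda^{-2}$.

\emph{Step 2: a local form of \eqref{eq:record}.} Define
\[
A(t)=\int_{u\le t}h(u)\,dG(u),\qquad B(t)=\int_{0<u\le t}I(u)\,dG(u).
\]
Let $\Lambda\sigma\le t\le U$, and average \eqref{eq:record} over $y\in[0,t]$. An agent with $0<u\le t$ contributes at least $I(u)/t$ to the left side. An agent with $u>t$ contributes at least $h(u)-C/u$, by Lemma~\ref{lem:est}(b). Cancelling $\int_{u>t}h\,dG$ and using \eqref{eq:harm}, we get a constant $C_0$ such that
\begin{equation}\label{eq:local}
B(t)\le t\hat A(t),\qquad\text{where }\hat A(t)=A(t)+C_0\Lambda .
\end{equation}
By Step~1 and \eqref{eq:I}, $B(U)\ge(1-o(1))\Lambda^2$. Hence $\hat A(U)\ge(1-o(1))\Lambda^2/w$.

\emph{Step 3: money is held at every scale.} Fix $\zeta\in(0,1)$ and let $t_0=\sigma^{1-\zeta}$, so that $j(t_0)=\zeta\Lambda$. Let $\phi(u)=2/(uj(u))$. Uniformly on $[t_0,U]$, we have $h/I\sim\phi$ and $-u\phi'(u)\sim\phi(u)$. For $t_0\le t\le s\le U$, integration by parts and \eqref{eq:local} give
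\begin{align*}
\hat A(s)-\hat A(t)&\le(1+o(1))\int_{(t,s]}\phi\,dB\\
&\le(1+o(1))\Bigl[\phi(s)B(s)-\int_t^s\phi'(u)B(u)\,du\Bigr]\\
&\le(1+o(1))\Bigl[\frac{2\hat A(s)}{j(s)}+\int_t^s\phi(u)\hat A(u)\,du\Bigr].
\end{align*}
Since $j(s)\to\infty$, the first term in the last bracket can be absorbed on the left. Also $\int_t^U\phi=2\ln(j(U)/j(t))$. Gr\"onwall's inequality therefore gives
\[
\hat A(U)\le(1+o(1))\,\hat A(t)\,\bigl(j(U)/j(t)\bigr)^{2+o(1)} .
\]
Here $j(U)\sim\Lambda$, the ratio $j(U)/j(t)$ lies in $[1,2/\zeta]$, and $C_0\Lambda=o(j(t)^2)$. With Step~2, this yields
\begin{equation}\label{eq:scale}
A(t)\ge(1-o(1))\,j(t)^2/w\qquad\text{uniformly for }t_0\le t\le U .
\end{equation}

\emph{Step 4: from money to loss.} Let $t_1=1/\Lambda$ and $g(u)=j(\max\{u,t_0\})$. Uniformly for $u\le t_1$,
\[
\ell(u)\ge(1-o(1))\,\frac{\eps\,h(u)}{2\theta g(u)} .
\]
For $u\ge\Lambda\sigma$ this follows from Lemma~\ref{lem:est}(b) and (d). For $u<\Lambda\sigma$, parts (a) and (c) give $\ell(u)/h(u)=\Omega(\eps/\ln\Lambda)$, which is stronger. Integrating by parts and using \eqref{eq:scale},
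\begin{align*}
L&\ge(1-o(1))\frac\eps{2\theta}\Bigl[\frac{A(t_1)}{j(t_1)}+\int_{t_0}^{t_1}\frac{A(u)}{u\,j(u)^2}\,du\Bigr]\\
&\ge(1-o(1))\frac\eps{2\theta w}\bigl[2j(t_1)-j(t_0)\bigr]
=\Bigl(1-\frac\zeta2-o(1)\Bigr)\frac{\eps\Lambda}{\theta w}.
\end{align*}
Since $\zeta$ was arbitrary, the lower bound follows.
\end{proof}

\section{Conclusion}

When the designer cannot choose the equilibrium, the money supply is not a substitute for unequal selection. For patient agents in a large system, a suitably spread bias of any fixed ratio lowers the optimal loss from order $\sqrt\eps$ to order $\eps\ln(1/\eps)$. It does so with much less money, of order $\ln^2(1/\eps)$ per agent rather than $1/\sqrt\eps$. So a low crash point is not in itself a sign of an inefficient system.

Several questions remain. We took the population limit first, and have not bounded how many agents the designs need. The designs also require the money supply to be tuned to the agents' parameters. Finally, we treated weights as given. In the favorable case of Theorem~\ref{thm:plurality}, the agents with the fewest identities bear almost all of the loss, and the benefit depends on their remaining the largest class. It would be interesting to know which prices for identities sustain such a population when agents choose how many to create.

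\begin{thebibliography}{99}

\bibitem{AKTZ} I.~Ashlagi, S.~Kerimov, O.~Tamuz, and G.~Zhao. The power of two in token systems. arXiv:2405.12414.

\bibitem{BGS19} S.~R. Balseiro, H.~Gurkan, and P.~Sun. Multiagent mechanism design without money. \emph{Operations Research}, 67(5), 2019.

\bibitem{Ber02} A.~Berentsen. On the distribution of money holdings in a random-matching model. \emph{International Economic Review}, 43(3), 2002.

\bibitem{FHK06} E.~J. Friedman, J.~Y. Halpern, and I.~A. Kash. Efficiency and Nash equilibria in a scrip system for P2P networks. In \emph{Proc.\ ACM EC}, 2006.

\bibitem{HVW00} B.~Herrendorf, \'A.~Valentinyi, and R.~Waldmann. Ruling out multiplicity and indeterminacy: The role of heterogeneity. \emph{Review of Economic Studies}, 67(2), 2000.

\bibitem{JSS14} K.~Johnson, D.~Simchi-Levi, and P.~Sun. Analyzing scrip systems. \emph{Operations Research}, 62(3), 2014.

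\bibitem{KFH07} I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern. Optimizing scrip systems: Efficiency, crashes, hoarders, and altruists. In \emph{Proc.\ ACM EC}, 2007.

\bibitem{KFH09} I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern. Manipulating scrip systems: Sybils and collusion. In \emph{Proc.\ AMMA}, 2009. arXiv:0903.2278.

\bibitem{KFH12} I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern. Optimizing scrip systems: Crashes, altruists, hoarders, sybils and collusion. \emph{Distributed Computing}, 25(5), 2012. arXiv:1204.3494.

\bibitem{KFH15} I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern. An equilibrium analysis of scrip systems. \emph{ACM Transactions on Economics and Computation}, 3(3), 2015. arXiv:1204.2942.

\bibitem{Seg03} I.~Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory}, 113(2), 2003.

\bibitem{SYY26} F.~Sentenac, M.~Yang, and S.~H. Yu. When do token systems stabilize? Compatibility constraints and community structure. arXiv:2610.36744.

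\bibitem{Win04} E.~Winter. Incentives and discrimination. \emph{American Economic Review}, 94(3), 2004.

\bibitem{XSZ} J.~Xu, M.~van der Schaar, and W.~Zame. Designing practical distributed exchange for online communities. arXiv:1108.5871.

\end{thebibliography}

\appendix

\section{Technical Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
Let $V$ be the value function of threshold $k$. Put $d_i=V(i)-V(i-1)$ for $i\ge1$, and $d_0=\gamma$. Then
\[
\eps V(i)=\gamma-d_i+r\,\mathbf 1_{i<k}\,(d_{i+1}-\alpha)\qquad(i\ge0).
\]
By the Bellman equation, the threshold is optimal exactly when $d_i\ge\alpha$ for $1\le i\le k$ and $d_i\le\alpha$ for $i>k$. Taking differences gives $d_i=d_{i-1}/(1+\eps)$ for $i>k$. This rules out $k=0$, since $\gamma/(1+\eps)>\alpha$. For $k\ge1$ it also gives
\[
d_{k-1}-d_k=\eps d_k+r(d_k-\alpha),\qquad d_{i-1}-d_i=\eps d_i+r(d_i-d_{i+1})\quad(1\le i<k).
\]
If $d_k\ge\alpha$, these equations make $d_i$ strictly decreasing. So optimality is equivalent to $\alpha\le d_k\le(1+\eps)\alpha$. The same equations express $d_0$ as a strictly increasing affine function of $d_k$. By \eqref{eq:P}, its values at $\alpha$ and $(1+\eps)\alpha$ are $\alpha P_k$ and $\alpha P_{k+1}$. Since $d_0=\alpha(1+\theta)$, the criterion follows. Some finite $k$ meets it, and then $d_i\to0$, so always volunteering is not optimal.
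\end{proof}

We use two descriptions of the polynomials $P_i$. First, let $Z_i=1+r+\dots+r^i$ and
\[
T_k=\sum_{i<k}Z_i=\sum_{i<k}(k-i)r^i=r^{k-1}\sum_{i<k}(i+1)r^{-i}.
\]
By \eqref{eq:P}, $P_{i+1}-P_i=\eps\sum_{l=0}^ir^{i-l}P_l$, which lies between $\eps Z_i$ and $\eps Z_iP_i$. So for $k=k(u)$,
\begin{equation}\label{eq:T}
\eps T_k\le\theta,\qquad \eps T_{k+1}\ge\frac\theta{1+\theta},\qquad \ell(u)=\frac1{Z_k}.
\end{equation}
Second, let $\xi_-<1<\xi_+$ be the roots of $(\xi-1)(\xi-r)=\eps\xi$. Their product is $r$, and
\begin{equation}\label{eq:roots}
P_i=a\,\xi_+^{i+1}+(1-a)\,\xi_-^{i+1},\qquad\text{where }a=\frac{1-\xi_-}{\xi_+-\xi_-}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $k=k(u)$.

(a) At $u=0$, \eqref{eq:T} gives $k(0)=\Theta(1/\sigma)$. So $k=O(1/\sigma)$ for $u\ge0$. For $-\sigma\le u\le0$, the terms with $i\le\min\{k/2,1/\sigma\}$ in the second expression for $T_k$ give $T_k\ge\frac k{2e}\min\{k/2,1/\sigma\}$. So again $k=O(1/\sigma)$. For $u<0$, comparison with the untruncated geometric distribution gives $h\le1/(e^{|u|}-1)$. These facts give the first two bounds.

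Now let $u\ge\sigma$. If $ku\ge1$, the terms with $i<1/u$ in the last expression for $T_k$ give $T_k\ge r^{k-1}/(2eu^2)$. Also $T_{k+1}\le r^{k+2}/(r-1)^2\le r^{k+2}/u^2$. By \eqref{eq:T},
\begin{equation}\label{eq:k}
(k-1)u\le2j(u)+C,\qquad(k+2)u\ge2j(u)-C,
\end{equation}
where the first inequality is trivial if $ku<1$. Since $h\le k$, part (a) follows.

(b) For $u>0$, the distance from the balance to the threshold is a truncated geometric variable with ratio $1/r$. So $k-1/u\le h\le k$. With \eqref{eq:k}, this gives $|h-2j/u|\le C_1/u$ on $[\sigma,W]$ for some constant $C_1$.

The function $(2j(u)-C_1)/u$ is decreasing for $u\ge u_1:=\sigma e^{1+C_1/2}$. So $h(u')\ge h(u)-2C_1/u$ when $u_1\le u'\le u\le W$. If $0\le u'<u_1$, then
\[
h(u')\ge k(u')/2\ge k(u_1)/2\ge h(u_1)/2\ge1/u_1 ,
\]
whereas $h(u)=o(1/\sigma)$ uniformly for $u\ge\Lambda\sigma$.

(c) For $u\le0$ we have $\ell=1-r+r\pi_k$ and $\pi_k\le1/(k+1)\le1/k(0)=O(\sigma)$. For $u>0$ we have $T_{k+1}\le(k+1)Z_k\le Z_k^2$. Since $Z_i\le Z_{i+1}/r$, we also have $T_{k+1}\le(1+1/u)Z_k$. By \eqref{eq:T}, these give the upper bounds.

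The last lower bound follows from $\ell\ge1-r$ when $u\le-\sigma$. When $|u|\le\sigma$, it follows from $Z_k\le(k+1)e^{\sigma k}=O(1/\sigma)$. When $\sigma\le u\le W$, it follows from $\ell\ge ur^{-k-1}$ and \eqref{eq:k}.

(d) In this range, $1-\xi_-=\eps\xi_-/(r-\xi_-)\le\eps/u=o(u)$. Hence $1-\xi_-\sim\eps/u$, $\xi_+-\xi_-\sim u$, and $a\sim\eps/u^2\to0$. By \eqref{eq:k}, $k\eps/u=O(je^{-2j})\to0$. So for $i\in\{k,k+1\}$ we have $\xi_-^{i+1}\to1$ and $\xi_+^{i+1}\sim r^k$, and \eqref{eq:roots} gives
\[
P_i=1+o(1)+(1+o(1))\,\eps r^k/u^2 .
\]
Since $P_k\le1+\theta<P_{k+1}$, it follows that $\eps r^k/u^2\to\theta$. Thus $\ell=(r-1)/(r^{k+1}-1)\sim\eps/(\theta u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
We first find the limits of $h$ and $\ell$ on the scale $\sigma$. Suppose that $u/\sigma\to x$. Then $(\xi_\pm-1)/\sigma$ tend to the roots $y_\pm$ of $y^2=xy+1$. By \eqref{eq:roots}, if $i\sigma\to t$ then $P_i\to p_x(t)$, where
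\[
p_x''=xp_x'+p_x,\qquad p_x(0)=1,\qquad p_x'(0)=0 .
\]
Since $p_x'(t)=(e^{y_+t}-e^{y_-t})/(y_+-y_-)$, the function $p_x$ increases strictly to infinity on $t\ge0$. So $\sigma k(u)\to\kappa$, the unique positive solution of $p_x(\kappa)=1+\theta$. Put $z=x\kappa$, and let $\psi(z)$ be the mean of the density proportional to $e^{zs}$ on $[0,1]$. Riemann sums give
\[
\sigma h(u)\to M:=\kappa\,\psi(z),\qquad \frac{\ell(u)}\sigma\to N:=\Bigl(\kappa\int_0^1e^{zs}\,ds\Bigr)^{-1}.
\]
This holds along every sequence with $u/\sigma\to x$, so the convergence is uniform on compact sets of $x$.

Next we show that $M$ has a unique maximizer and that $N$ is decreasing. Iterating the identity $p_x(t)=1+\int_0^t\int_0^se^{x(s-s')}p_x(s')\,ds'\,ds$ gives
\begin{equation}\label{eq:series}
\theta=\sum_{q\ge1}\frac{\kappa^{2q}}{(2q)!}\,\mathbb E\,e^{zX_q}.
\end{equation}
Here $X_q$ is the sum of $q$ of the $2q+1$ gaps formed by $2q$ uniform points in $[0,1]$, so it has distribution $\mathrm{Beta}(q,q+1)$. Equation \eqref{eq:series} determines $\kappa$ as a smooth function of $z$. The map $z\mapsto x=z/\kappa$ is a continuous bijection of $\mathbb R$ that preserves sign, so it is increasing. We use $z$ as the variable.

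The right side of \eqref{eq:series} is convex in $(z,\ln\kappa)$ and increasing in $\ln\kappa$. So $\ln\kappa$ is concave in $z$. Implicit differentiation shows that $-(\ln\kappa)'$ is a weighted average of the numbers $\mu_q/(2q)$, where $\mu_q<1$ is the mean of the density proportional to $s^{q-1}(1-s)^qe^{zs}$.

For $z\ge0$, the function $\psi(z)=\frac12+\frac12\coth(z/2)-1/z$ is at least $1/2$. It is strictly concave there, by Lazarevi\'c's inequality $\cosh t<(\sinh t/t)^3$ for $t>0$. So $\ln M$ is strictly concave for $z\ge0$, and $(\ln N)'=-(\ln\kappa)'-\psi<0$.

For $z=-y<0$, integrating the derivative of $s^q(1-s)^{q+1}e^{-ys}$ over $[0,1]$ gives $q=\mu_q(2q+1+y\nu_q)$. Here $\nu_q\ge1/2$ is the mean of $1-s$ under the density proportional to $s^q(1-s)^qe^{-ys}$. Hence $-(\ln\kappa)'\le1/(6+y)$. On the other hand,
\[
\psi(z)=\frac1y-\frac1{e^y-1}\ge\frac1{2+y},\qquad
\psi'(z)=\frac1{y^2}-\frac1{2\cosh y-2}\ge\frac1{12+y^2},
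\]
and $\psi(z)<\min\{1/2,1/y\}\le(6+y)/(12+y^2)$. So both $\psi$ and $\psi'/\psi$ exceed $1/(6+y)$. Thus $N$ is decreasing and $M$ is strictly increasing for $z<0$.

By Lemma~\ref{lem:est}(a), for large $X$ we have $\sigma h(u)\le\sigma+(2\ln X+C)/X$ whenever $|u|\ge X\sigma$. In particular $M\to0$ as $|x|\to\infty$. So $M$ has a unique maximizer $x^*\ge0$. Let $M^*$ and $N^*$ be the values of $M$ and $N$ there. The same tail bound, uniform convergence on compact sets, and upper semicontinuity of $h$ give (a) and (b).

Finally, by Lemma~\ref{lem:est}(c), for fixed $X$ and small $\eps$ we have $\ell(u)/\sigma\ge X/2$ when $u\le-X\sigma$, and $\ell(u)/\sigma\le C(\sigma+1/X)$ when $u\ge X\sigma$. Since $N$ is continuous and decreasing, (c) follows.
\end{proof}

\end{document}
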